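# How Fast Can a Periodic Observer Learn? Sharp Rates for Π-MPC under Matched Lipschitz Mismatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model predictive control with a periodic observer (Π-MPC), introduced by Pabon et al., tracks a periodic reference without error provided that the closed loop settles on a periodic orbit. We determine how much mismatch allows this and how fast it can happen. Our plants are noise-free, unconstrained and fully measured. They consist of $m$ identical linear axes, coupled by an unknown Lipschitz function of the output that enters with the input. The reference has $N$ distinct samples. We give an explicit rate $\mu_*$ and show that, if $\mu_*<1$, a closed-form tuning of Π-MPC converges globally at this rate, or arbitrarily close to it in one borderline case. When $m$ is large relative to the time horizon, no causal controller has a better worst-case rate, even if it learns the mismatch or uses randomization. For smooth regulators with a periodic internal model, two axes already rule out any improvement. With one axis an improvement is possible locally: for minimum-phase models of relative degree $d$, the tolerable mismatch grows by exactly the factor $2^{\gcd(N,d)/N}$.

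## I. Introduction

A controller that repeats a task can compensate for a poor model in two ways. It can learn the missing dynamics as a function, or it can store one correction for each instant of the period. Π-MPC [1] takes the second, much cheaper route. Its main theorem shows that the tracking error vanishes if the optimization remains feasible, the constraints become inactive, and the closed loop converges to a periodic trajectory. The theorem does not say when this convergence occurs, how fast it is, or what is lost by not learning the dynamics.

We answer these questions for matched mismatch with Lipschitz constant $L$. Let each axis of the model have relative degree $d$, first nonzero Markov parameter $h$, and zeros $\zeta_i$. The central quantity is the positive solution $\mu_*$ of

$$\mu_*^{\,N+d}=L|h|\prod_i\max\{1,|\zeta_i|/\mu_*\}.\tag{1}$$

**Statement of Contributions:** In the setting of Sec. II, we prove the following.

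1. If $\mu_*<1$, Π-MPC can be tuned so that the state error is $O(\mu_*^t)$ from every initial condition. If a zero has modulus exactly $\mu_*$, every larger rate is attainable (Thm. 1).
2. Let $d\le N$ and $m\ge2K+1$. Over $K$ periods, no deterministic controller that stays near the reference beats the rate $(L|h|)^{1/(N+d)}$ (Thm. 2). This equals $\mu_*$ when all $|\zeta_i|\le\mu_*$.
3. For arbitrary zeros and $m\ge 2T+N+n$, where $n$ is the order of one axis, every deterministic controller has worst-case state error at least $c\mu_*^T$ in the period ending at time $T$. For larger $m$, so does every randomized controller, with probability at least $1/2$ (Thm. 3).
4. For every $m\ge2$, no smooth regulator with a periodic internal model has a worst-case local rate below $\min\{\mu_*,1\}$ (Thm. 4).
5. For $m=1$, the optimal local rate of these regulators is $(2^{-\gcd(N,d)/N}L|h|)^{1/(N+d)}$, provided this number is less than one and at least $\max_i|\zeta_i|$ (Thm. 5).

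**Related Work:** Stability of offset-free MPC under sufficiently small mismatch is proved in [2] for setpoints. Internal-model MPC under bounded disturbances is treated in [3]. Small-gain conditions for repetitive control go back to [4], and Thm. 1 combines such a condition with exponential weighting, as in [5]. That (1) is the best rate which this small-gain test can certify is a form of Bode's integral [6]. It does not follow that (1) is optimal. The mismatch is a fixed memoryless function, so it can be learned, and even periodic linear feedback can enlarge margins against fixed gains [7]. The lower bounds are therefore our main contribution.

The closest rate bounds concern online quadratic optimization, where an internal model of order $k$ limits time-invariant linear algorithms to a $k$-th root of the static rate [8], [9]. Our bounds allow plant dynamics and cover time-varying and nonlinear controllers. For $x_{t+1}=\varphi(x_t)+u_t$ with bounded disturbances, the critical Lipschitz constant for keeping the state bounded is $3/2+\sqrt2$ in dimension one [10] and tends to $1$ in high dimension [11]. Those thresholds do not give tracking rates.

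Thms. 2 and 3 use the resisting oracle of [12], applied to contractions in [13], and random rotations as in [14]. Replicating a plant over many axes also appears in [15]. We add a volume inequality that accounts for the period and the zeros. Sec. V uses lifting [7] and Tannenbaum's conformal mapping method [16]; see also [17]. For $N=1$, Thm. 5 is essentially a classical gain-margin computation.

**Outline:** Sec. II states the problem and Sec. III tunes Π-MPC. Sec. IV treats arbitrary causal controllers, and Sec. V treats smooth regulators with a fixed number of axes. Sec. VI concludes.

## II. Problem Setup

**Notation:** We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The forward shift is $S$, so $Sy_t=y_{t+1}$. The *phase* of time $t$ is $t \bmod N$.

The plant is

$$x_{t+1}=Ax_t+B(u_t+w_t),\qquad z_t=Hx_t,\qquad w_t=\varphi(z_t).\tag{2}$$

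Here $(A,B,H)$ is a known single-input single-output model of order $n$, with $(A,B)$ controllable and $H\neq0$. The measured state $x_t\in\mathbb R^{n\times m}$ has one column per axis. Its rows, and $u_t,w_t,z_t$, are vectors in $\mathbb R^m$. The map $\varphi:\mathbb R^m\to\mathbb R^m$ is unknown and $L$-Lipschitz, with $L>0$ known.

We use controller canonical coordinates. The rows of $x_t$ are then consecutive terms $y_t,\dots,y_{t+n-1}$ of one sequence, and

$$y_{t+n}\in u_t+w_t+\operatorname{span}(y_t,\dots,y_{t+n-1}),\qquad z_t=p(S)y_t,\tag{3}$$

where $p(s)=h\prod_{i=1}^{n-d}(s-\zeta_i)$, $h\ne0$ and $d\ge1$. The outputs $z_t,\dots,z_{t+d-1}$ are determined by $x_t$, and

$$z_{t+d}=HA^dx_t+h(u_t+w_t).\tag{4}$$

The reference $r_t$ is known and $N$-periodic. We fix $\delta>0$ with $|r_i-r_j|\ge2\delta$ for $0\le i<j<N$. As in [1, Sec. IV-A], no zero is an $N$-th root of unity. Hence $p(S)y=r$ has a unique $N$-periodic solution, which gives a periodic trajectory $(x^*,u^*)$ of the model with $w=0$. The state and tracking errors are $\tilde x_t=x_t-x_t^*$ and $e_t=z_t-r_t=H\tilde x_t$.

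A *causal controller* chooses $u_t$ as an arbitrary function of $x_0,\dots,x_t$. It may know everything except $\varphi$. A *randomized* controller uses measurable functions of these states and an independent random seed.

Define

$$\Lambda(\mu)=\frac{\mu^{N+d}}{|h|\prod_i\max\{1,|\zeta_i|/\mu\}}.$$

This function increases continuously and strictly from $0$ to $\infty$, and (1) reads $\Lambda(\mu_*)=L$. Thus $\mu_*<1$ exactly when

$$L<L_*:=\Lambda(1)=\Big(|h|\prod_i\max\{1,|\zeta_i|\}\Big)^{-1}.$$

## III. Tuning of Π-MPC

### A. Observer and cost

Fix $\mu\in[\mu_*,1)$ with $|\zeta_i|\ne\mu$ for all $i$. The value $w_t$ can be computed from (2) at time $t+1$. We use the state-measurement observer of [1, Sec. V-C], with the current entry corrected before the cyclic shift:

$$\hat w_{t+N}=\hat w_t+\lambda(w_t-\hat w_t),\qquad\lambda=1-\mu^{2N}.\tag{5}$$

With disturbance estimates $B\hat w$, the targets of Π-MPC are $x^*$ and $u^*-\hat w$.

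Let $C_\mu$ be the coefficient row of the real monic polynomial

$$p_\mu(s)=s^{d-1}\prod_{|\zeta_i|<\mu}(s-\zeta_i)\prod_{|\zeta_i|>\mu}(s-\mu^2/\bar\zeta_i)$$

of degree $n-1$, so that $C_\mu x_t=p_\mu(S)y_t$ and $C_\mu B=1$. On each axis, take state and terminal weights $Q=P=C_\mu^\top C_\mu$ and input weight $R=0$. For any horizon, the unique minimizer sets all predicted future values of $C_\mu\tilde x$ to zero. The resulting control law is

$$u_t=u_t^*-\hat w_t+K_\mu\tilde x_t,\qquad K_\mu=-C_\mu A.\tag{6}$$

The matrix $A+BK_\mu$ has characteristic polynomial $sp_\mu(s)$.

### B. Convergence analysis

Let $\tilde w_t=\hat w_t-\varphi(r_t)$ and $X_t=(\tilde x_t,\tilde w_t,\dots,\tilde w_{t+N-1})$.

**Theorem 1.** *Let $\mu_*\le\mu<1$, and suppose that no zero has modulus $\mu$. There is a constant $C$, depending only on the model, $N$ and $\mu$, such that the closed loop (2), (5), (6) satisfies $|X_t|\le C\mu^t|X_0|$ for every $m$, every $L$-Lipschitz $\varphi$ and every initial condition.*

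*Proof.* Put $v_t=\varphi(z_t)-\varphi(r_t)$, so that $|v_t|\le L|e_t|$. Then

$$\tilde x_{t+1}=(A+BK_\mu)\tilde x_t+B(v_t-\tilde w_t),\qquad \tilde w_{t+N}=\mu^{2N}\tilde w_t+\lambda v_t.\tag{7}$$

The state matrix of (7) has spectral radius less than $\mu$. On each axis, the transfer function from $v$ to $e$ is

$$G(s)=\frac{p(s)}{sp_\mu(s)}\cdot\frac{s^N-1}{s^N-\mu^{2N}}.$$

For $|s|=\mu$ we have $|s-\mu^2/\bar\zeta|=\mu|s-\zeta|/|\zeta|$ and $|s^N-\mu^{2N}|=\mu^N|s^N-1|$. Therefore $|G(s)|=1/\Lambda(\mu)\le1/L$ on this circle.

System (7) is controllable from $v$. Indeed, with $v-\tilde w$ as input it is a parallel connection of two controllable systems, with spectra inside and on the unit circle, respectively. We may therefore regard $X_0$ as reached from rest by inputs at times $-n-N,\dots,-1$, with

$$E:=\sum_{t<0}\mu^{-2t}|v_t|^2\le C_1|X_0|^2.$$

This is done axis by axis, so $C_1$ does not depend on $m$. Since $G$ is strictly proper, Parseval's identity applied to the input truncated after time $T-1$ gives

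$$L^2\sum_{t=0}^{T}\mu^{-2t}|e_t|^2\le E+\sum_{t=0}^{T-1}\mu^{-2t}|v_t|^2\le E+L^2\sum_{t=0}^{T-1}\mu^{-2t}|e_t|^2 .$$

Hence $|v_T|\le L|e_T|\le\sqrt E\,\mu^T$ for all $T\ge0$. Substituting this bound into (7), whose spectral radius is less than $\mu$, proves the claim. ∎

**Remark 1.** The formulation in [1] requires $R\succ0$. For $\mu>\mu_*$, take $Q=C_\mu^\top C_\mu+\epsilon I$, $R=\epsilon$, and the LQR terminal weight $P_\epsilon$. Comparing with the first stage cost and with the cost of $K_\mu$ gives $C_\mu^\top C_\mu\preceq P_\epsilon\preceq C_\mu^\top C_\mu+O(\epsilon)I$. The LQR gain thus tends to $K_\mu$. The strict inequality $|G|<1/L$ persists for small $\epsilon$, and so does the theorem. With constraints, it holds for small $|X_0|$ if $(x_t^*,u_t^*-\varphi(r_t))$ lies in their interior, because the unconstrained predictions are then feasible.

**Remark 2.** For a model without zeros, the error bound contracts by $\rho=(L|h|)^{N/(N+d)}$ per period, and the observer gain is $1-\rho^2$. For $N=50$, $d=1$ and $L|h|=1/2$, this gives $\rho\approx0.507$ and $\lambda\approx0.743$.

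## IV. Lower Bounds for Causal Controllers

Let $\operatorname{vol}(v_1,\dots,v_k)$ be the square root of the Gram determinant. It equals the product of the distances from each $v_i$ to the span of its predecessors, in any ordering. Recombining the vectors by a matrix $W$ multiplies it by $|\det W|$.

Both proofs in this section bound a *product* of errors from below. A controller can make one factor small only at the expense of the others.

### A. Dimension proportional to the number of periods

**Theorem 2.** *Let $d\le N$, $K\ge1$, $T=KN$, $m\ge2K+1$ and $0<\alpha\le\delta/3$. Take any initial state with $|e_0|=\dots=|e_{d-1}|=\alpha$. For every deterministic causal controller there is an $L$-Lipschitz $\varphi$, with $|\varphi(r_j)|=L\alpha$ for all $j$, such that either $|e_t|>\delta/3$ for some $t<T$, or*

$$\max_{T-N\le t<T+d}|e_t|\ \ge\ \alpha\,(L|h|)^{T/(N+d)}.$$

*Proof.* Put $\gamma_t=(e_t,\alpha)\in\mathbb R^{m+1}$. Let $\sigma_t$ be the distance from $\gamma_t$ to the span of the earlier $\gamma_s$ of the same phase. Define $\tau_t$ in the same way from the errors $e_s$. Then $\sigma_t\ge\tau_t$, and $\tau_t=\alpha$ for $t<d$.

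We construct one linear isometry $O_j$ into $\mathbb R^m$ for each phase $j$. At a time $t<T$ of phase $j$, stop if $|e_t|>\delta/3$. Otherwise extend $O_j$ by mapping the new Gram–Schmidt vector of $\gamma_t$ to a unit vector $\xi_t$, and set $w_t=LO_j\gamma_t$. By (4),

$$e_{t+d}=a_t+hL\sigma_t\xi_t,$$

where $a_t$ is determined before $\xi_t$ is chosen. Choose $\xi_t$ orthogonal to $a_t$, to the earlier $\xi_s$ of phase $j$, and to all $e_s$ with $s<t+d$ and $s\equiv t+d \pmod N$. These are at most $1+(K-1)+K<m$ conditions. We obtain

$$\tau_{t+d}\ge L|h|\sigma_t.\tag{8}$$

By induction all $\tau_t$ and $\sigma_t$ are positive, so each step is well defined.

At the end, extend each $O_j$ isometrically to $(0,\alpha)$, which is possible since $m\ge K+1$. Prescribe $\varphi(z_t)=w_t$ and $\varphi(r_j)=LO_j(0,\alpha)$. Within one phase, these data multiply distances by exactly $L$. Points of different phases are at least $4\delta/3$ apart, while their values differ by at most $2\sqrt2L\delta/3$. Kirszbraun's theorem [18] states that an $L$-Lipschitz map from a subset of $\mathbb R^m$ to $\mathbb R^m$ has an $L$-Lipschitz extension to $\mathbb R^m$. This extension reproduces the constructed trajectory.

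Suppose that the construction did not stop early. Compute the volume of $(0,\alpha)$ together with the $\gamma_t$ of one phase, placing $(0,\alpha)$ first and then last. Since $|\gamma_t-(0,\alpha)|=|e_t|$, multiplying over the phases gives

$$\alpha^N\prod_{t<T}\tau_t\le\prod_{t<T}\sigma_t\prod_{t=T-N}^{T-1}|e_t|.$$

Insert (8), cancel $\tau_d,\dots,\tau_{T-1}$, and use $\tau_t\le|e_t|$. This yields

$$\prod_{t=T-N}^{T+d-1}|e_t|\ \ge\ \alpha^{N+d}(L|h|)^T,$$

which proves the claim. ∎

Suppose that $\mu_*<1$, all $|\zeta_i|<\mu_*$, and $|\tilde x_0|=O(\alpha)$. On the same instances, Π-MPC started from $\hat w=0$ has $|e_t|=O(\alpha\mu_*^t)$. For small $\alpha$ it stays within $\delta/3$ of the reference and matches Thm. 2 up to a factor independent of $K$ and $m$.

### B. Arbitrary zeros, excursions and randomization

With more axes, we can allow the controller to explore anywhere and recover the full formula (1).

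**Theorem 3.** *There is $c>0$, depending only on the model, $N$, $L$ and $\delta$, with the following property. Let $T\ge N$ and $m\ge2T+N+n$. There is an initial state with $|\tilde x_0|=\sqrt n$ such that, for every deterministic causal controller, some $L$-Lipschitz $\varphi$ with $|\varphi(r_j)|=L\delta$ for all $j$ gives*

$$\max_{T-N\le t\le T}|\tilde x_t|\ge c\,\mu_*^T.\tag{9}$$

*If $m\ge5T(T+N+n)$, then for every randomized causal controller some such $\varphi$ gives (9) with probability at least $1/2$.*

*Proof.* Let $\mathcal R$ be an $N$-dimensional subspace containing the reference, with orthonormal basis $b_0,\dots,b_{N-1}$. Let $\pi$ be the orthogonal projection onto $\mathcal R^\perp$, and define

$$\Gamma(z)=\pi z+\sum_{j=0}^{N-1}\max\{0,\ \delta-|z-\pi z-r_j|\}\,b_j .$$

At most one summand is nonzero at any point, so the sum is a 1-Lipschitz function of $z-\pi z$. It follows that $\Gamma$ is 1-Lipschitz. Also $\pi\Gamma(z)=\pi z$ and $\Gamma(r_j)=\delta b_j$. We take $\varphi=LO\Gamma$, with an orthogonal matrix $O$ to be chosen.

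Put $\gamma_t=\Gamma(z_t)$ and $\eta_t=\pi y_t$. By uniqueness of the periodic solution, the rows of $x_t^*$ lie in $\mathcal R$. Choose $\tilde x_0$ with orthonormal rows in $\mathcal R^\perp$. These rows are $\eta_0,\dots,\eta_{n-1}$. We compare three volumes:

$$V_\eta=\operatorname{vol}(\eta_0,\dots,\eta_{T+n-1}),\quad V_\gamma=\operatorname{vol}(\gamma_0,\dots,\gamma_{T-1}),\quad V_z=\operatorname{vol}(\pi z_0,\dots,\pi z_{T-1}).$$

*Step 1: the mismatch.* Let $\sigma_t$ be the distance from $\gamma_t$ to the span of all earlier $\gamma_s$. Let $\xi_t$ be the image under $O$ of the corresponding Gram–Schmidt vector. Set

$$\mathcal W_t=\mathcal R+\operatorname{span}(y_0,\dots,y_{n-1},\,u_0,\dots,u_t,\,\xi_0,\dots,\xi_{t-1}).$$

By (3) and induction,

$$\eta_0,\dots,\eta_{t+n-1}\in\mathcal W_t,\qquad \eta_{t+n}\in L\sigma_t\xi_t+\mathcal W_t.\tag{10}$$

For $t<T$ we have $\dim\mathcal W_t<m$. We can therefore build $O$ step by step with $\xi_t\perp\mathcal W_t$, and complete it to an orthogonal matrix at the end.

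The construction does not degenerate. Suppose that $\eta_0,\dots,\eta_{t+n-1}$ are independent. Then so are $\pi\gamma_s=p(S)\eta_s$ for $s\le t$, because their top terms are $h\eta_{s+n-d}$. Hence $\sigma_t>0$, and (10) shows that $\eta_{t+n}$ is independent of its predecessors. Multiplying distances gives

$$V_\eta\ge L^TV_\gamma>0.\tag{11}$$

*Step 2: the period.* The volume of $(\delta b_0,\dots,\delta b_{N-1},\gamma_0,\dots,\gamma_{T-1})$ is $\delta^NV_z$. Now place the $\delta b_j$ last. If $t$ has phase $j$, then $|\delta b_j-\gamma_t|=|\Gamma(r_t)-\Gamma(z_t)|\le|e_t|$. Therefore

$$\delta^NV_z\le V_\gamma\prod_{t=T-N}^{T-1}|e_t|.\tag{12}$$

*Step 3: the zeros.* Factor $p=hp_+p_-$, where $p_\pm$ are real and monic and $p_+$ collects the zeros of modulus greater than $\mu_*$. Let $k=d+\deg p_+$, so that $\deg p_-=n-k$, and put $\theta_t=p_-(S)\eta_t$. The list

$$\eta_0,\dots,\eta_{n-k-1},\ \theta_0,\dots,\theta_{T+k-1}$$

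is a unit triangular recombination of $\eta_0,\dots,\eta_{T+n-1}$, so it has volume $V_\eta$. For $t<T$, replace $\theta_t$ by $\pi z_t=hp_+(S)\theta_t$. This recombination is triangular with determinant $(hp_+(0))^T$. Since the first $n-k$ vectors have unit length,

$$|hp_+(0)|^TV_\eta\le V_z\prod_{i=0}^{k-1}|\theta_{T+i}|.\tag{13}$$

Equation (1) says that $L|hp_+(0)|=\mu_*^{N+k}$. Combining (11)–(13) gives

$$\prod_{t=T-N}^{T-1}|e_t|\ \prod_{i=0}^{k-1}|\theta_{T+i}|\ \ge\ \delta^N\mu_*^{(N+k)T}.$$

Each $\theta_{T+i}$ is a fixed linear combination of $\eta_T,\dots,\eta_{T+n-1}$, which are the projected rows of $\tilde x_T$. Each of the $N+k$ factors is thus at most a constant times the left side of (9). This proves the deterministic claim.

*Step 4: randomization.* Fix the controller's seed and draw $O$ from Haar measure. Given the history up to $u_t$, the vector $\xi_t$ is uniform on the unit sphere orthogonal to $\xi_0,\dots,\xi_{t-1}$. Its squared projection $\omega_t$ onto $\mathcal W_t$ is less than one almost surely, and

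$$\mathbb E\,\omega_t\le\frac{T+N+n}{m-T}\le\frac1{4T}.$$

By Markov's inequality, $\sum_{t<T}\omega_t\le1/2$ with probability at least $1/2$. On this event $\prod_{t<T}(1-\omega_t)\ge1/2$, so (10) gives (11) with an extra factor $2^{-1/2}$. Steps 2 and 3 are unchanged. Averaging over the seed and applying Fubini's theorem yields the required $O$. ∎

## V. Smooth Regulators with a Fixed Number of Axes

### A. Regular regulators

Consider a finite-dimensional controller

$$\chi_{t+1}=f_t(\chi_t,x_t),\qquad u_t=g_t(\chi_t,x_t),$$

whose maps are $C^1$ and $N$-periodic in $t$. It may couple the axes arbitrarily. We call it a *regular regulator* if, for each $N$-periodic sequence $w$, there is an $N$-periodic sequence $\chi^w$, differentiable in $w$, with

$$\chi^w_{t+1}=f_t(\chi^w_t,x^*_t),\qquad g_t(\chi^w_t,x^*_t)=u^*_t-w_t.\tag{14}$$

This is the periodic internal-model property. For a $C^1$ mismatch and $w_t=\varphi(r_t)$, the pair $(x^*,\chi^w)$ is a closed-loop orbit with zero error. Its *local rate* is the $N$-th root of the spectral radius of its monodromy matrix.

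Every unconstrained linear Π-MPC that stabilizes (2) with $\varphi=0$ is regular, whatever its prediction model, disturbance model, gains and weights. Indeed, a periodic $w$ produces a unique periodic response, which is affine in $w$. It has zero error by [1, Thm. 1], so it satisfies $x=x^*$ and $u=u^*-w$.

To construct test plants, take a smooth function $\vartheta$ with $|\vartheta'|\le1$, $\vartheta(s)=s$ near zero, and $\vartheta(s)=0$ for $s\ge\delta$. For $\Delta=\operatorname{diag}(\Delta_0,\dots,\Delta_{N-1})$ with real blocks $\|\Delta_j\|\le L$, put

$$\varphi_\Delta(z)=\sum_j\vartheta(|z-r_j|)\,\Delta_j\frac{z-r_j}{|z-r_j|}.$$

This map is smooth and $L$-Lipschitz, vanishes at each $r_j$, and has Jacobian $\Delta_j$ there.

Linearize the loop with $\varphi=0$ and regard $w$ as an input. Stack signals over each period, and let $q$ denote the delay by one period. Let $M(q)$ and $Y(q)$ be the resulting transfer matrices from $w_t$ to $e_t$ and to the last row of $\tilde x_{t+1}$, respectively. Define

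$$F(\Delta,q)=\det(I-\Delta M(q)),\qquad \mathbb D_\mu=\{q:|q|\le\mu^{-N}\}.$$

**Proposition 1.** *Suppose that a regular regulator has local rate less than $\mu$ for $\varphi=0$. Then $M$ and $Y$ are analytic on $\mathbb D_\mu$, and the following hold.*

1. *$Y(0)$ is block lower triangular with identity diagonal blocks. If $\mu<1$, then $Y(1)=0$.*
2. *$M=(\mathcal P\otimes I_m)Y$, where $\mathcal P$ is an $N\times N$ polynomial matrix with $\det\mathcal P(q)=\pm h^Nq^d\prod_i(1-\zeta_i^Nq)$.*
3. *$F(\Delta,0)=1$. The local rate for $\varphi_\Delta$ is less than $\mu$ if and only if $F(\Delta,\cdot)$ has no zero in $\mathbb D_\mu$.*

*Proof.* See the Appendix. ∎

### B. Two or more axes

**Theorem 4.** *Let $m\ge2$. For every regular regulator, some smooth $L$-Lipschitz $\varphi$ has local rate at least $\min\{\mu_*,1\}$. If $L>L_*$, some such $\varphi$ has local rate greater than one.*

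*Proof.* Let $a=(1,\mathrm i,0,\dots,0)^\top/\sqrt2$. For $|s|=1$, let $\Delta(s)$ have all its blocks equal to $L(s\,aa^*+\bar s\,\bar aa^\top)$. Each block is real, and acts as $L$ times a rotation on the first two axes.

Suppose that the local rates for $\Delta=0$ and for all $\Delta(s)$ are less than $\min\{\mu_*,1\}$. By compactness, they are less than some $\mu<\min\{\mu_*,1\}$. With $U=[I_N\otimes a,\ I_N\otimes\bar a]$,

$$F(\Delta(s),q)=\det\big(I_{2N}-L\operatorname{diag}(sI_N,s^{-1}I_N)\,U^*M(q)U\big).$$

Multiplying the last $N$ rows by $s$ shows that $s^NF$ is a polynomial in $s$ of degree at most $2N$. Its coefficient of $s^{2N}$ is

$$J(q)=(-L)^N\det\mathcal P(q)\det Y_a(q),\qquad Y_a=(I_N\otimes a^*)\,Y\,(I_N\otimes a).$$

Jensen's formula in $s$ therefore gives

$$\log|J(q)|\le\frac1{2\pi}\int_0^{2\pi}\log|F(\Delta(e^{\mathrm i\theta}),q)|\,d\theta.$$

Average this inequality over $|q|=\mu^{-N}$. The right side averages to zero, since each $F(\Delta(s),\cdot)$ has no zero in $\mathbb D_\mu$ and equals one at the origin.

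On the left, $\det Y_a(0)=1$, and $\det Y_a$ vanishes to order at least $N$ at $q=1$. Jensen's formula in $q$ yields

$$0\ \ge\ N\log(L|h|)+Nd\log\frac1\mu+N\sum_i\log\max\Big\{1,\frac{|\zeta_i|}{\mu}\Big\}+N^2\log\frac1\mu.\tag{15}$$

The right side is $N\log(L/\Lambda(\mu))$, which is positive because $\mu<\mu_*$. This contradiction proves the first claim.

If all these local rates are at most one, the same argument applies for every $\mu>1$, with the last term of (15) omitted. Letting $\mu\downarrow1$ gives $L\le L_*$. ∎

For $m\ge2$ and $L<L_*$, Thms. 1 and 4 show that $\mu_*$ is the infimum of the worst-case local rates of regular regulators. For $L>L_*$, every such regulator has an unstable zero-error orbit for some admissible plant.

### C. One axis

With one axis the slopes are real numbers, and rotations are no longer available. Put

$$\ell=\frac N{\gcd(N,d)},\qquad d'=\frac d{\gcd(N,d)},\qquad \mu_1=\big(2^{-1/\ell}L|h|\big)^{1/(N+d)}.$$

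The permutation $j\mapsto j+d$ splits the phases into cycles of length $\ell$. Traversing one cycle takes $d'$ periods.

**Theorem 5.** *Let $m=1$.*

1. *For every regular regulator, some smooth $L$-Lipschitz $\varphi$ has local rate at least $\min\{\mu_1,1\}$.*
2. *If $\mu_1<\mu<1$ and all $|\zeta_i|<\mu$, then some linear regular regulator has local rate less than $\mu$ for every $C^1$, $L$-Lipschitz $\varphi$.*

*In particular, if all $|\zeta_i|<1$, a regular regulator that is locally exponentially stable for the whole class exists if and only if $L|h|<2^{\gcd(N,d)/N}$.*

*Proof.* *Part 1.* Let $\Delta_j\in[-L,L]$ on one cycle, and $\Delta_j=0$ elsewhere. If the claim fails, compactness gives $\mu<\min\{\mu_1,1\}$ such that $F$ has no zero on $[-L,L]^\ell\times\mathbb D_\mu$. This set is convex, so $F$ has a continuous logarithm that vanishes at $\Delta=0$. Since $F(\Delta,0)=F(\Delta,1)=1$, the logarithm also vanishes at $q=0$ and $q=1$. Define the analytic function

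$$\Phi(q)=2^{-\ell}\sum_{\epsilon\in\{\pm1\}^\ell}\epsilon_1\cdots\epsilon_\ell\,\log F(L\epsilon,q).$$

The determinant $F$ is affine in each $\Delta_j$. Along an edge of the cube it traces a segment that avoids zero, so its argument changes by less than $\pi$. Pairing the vertices along parallel edges gives $|\operatorname{Im}\Phi|<\pi/2$. Hence $|\tanh(\Phi/2)|<1$ on $\mathbb D_\mu$.

The matrix $\Delta M(q)$ is nilpotent at $q=0$ and zero at $q=1$. Near both points,

$$\log F=-\sum_{k\ge1}\frac1k\operatorname{tr}\big[(\Delta M(q))^k\big].$$

The signed average retains only monomials in which all $\ell$ slopes have odd degree. Only terms with $k\ge\ell$ contribute, so $\Phi$ vanishes to order at least $\ell$ at $q=1$.

At $q=0$, expand each trace as a sum over closed walks on the phases. The coefficient of $q^\kappa$ in $M_{ij}$ is an impulse response at delay $\kappa N+i-j$. By (4), it is zero for delays less than $d$ and equals $h$ at delay $d$. The total delay of a closed walk is $N$ times its power of $q$. A walk of length $k\ge\ell$ therefore has power at least $d'$, with equality only if $k=\ell$ and every delay is $d$. There are $\ell$ such walks, one for each starting phase on the cycle. Thus

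$$\tanh(\Phi(q)/2)=-\tfrac12(Lh)^\ell q^{d'}+O(q^{d'+1}).$$

Jensen's formula on $\mathbb D_\mu$ now gives $\frac12(L|h|)^\ell\mu^{-N(d'+\ell)}\le1$. Since $N(d'+\ell)=\ell(N+d)$, this says $\mu\ge\mu_1$, a contradiction.

*Part 2.* Use the control law (6), so that $e_{t+d}=h(w_t-\hat w_t)$. Replace (5) by an estimate drawn from several past periods, as in high-order repetitive control [19]:

$$\hat w_t=-\sum_{k\ge1}\psi_kw_{t-kN}.$$

Here $\psi(q)=1+\sum_{k\ge1}\psi_kq^k$ is a real polynomial with $\psi(1)=0$, which makes the regulator regular. Its local rate for $\varphi=0$ is less than $\mu$, because the memory clears in finite time and all $|\zeta_i|<\mu$.

The controller is linear, so the closed-loop linearization depends on $\varphi$ only through $\Delta_j=\varphi'(r_j)$. Factoring the determinant along the cycles $\mathcal C$ gives

$$F(\Delta,q)=\prod_{\mathcal C}\Big(1-q^{d'}\psi(q)^\ell\prod_{j\in\mathcal C}h\Delta_j\Big).$$

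By Prop. 1, it suffices that $\Omega=(L|h|)^\ell q^{d'}\psi^\ell$ avoid $(-\infty,-1]\cup[1,\infty)$ on $\mathbb D_\mu$.

Let $\rho=\mu_1^N$, so that $(L|h|)^\ell=2\rho^{d'+\ell}$, and define

$$\beta(q)=(\rho q)^{d'}\Big(\frac{\rho(1-q)}{1-\rho^2q}\Big)^{\ell},\qquad \psi_*(q)=\frac{1-q}{1-\rho^2q}\,\big(1+\beta(q)^2\big)^{-1/\ell}.$$

The function $\beta$ is a Blaschke product in $\rho q$. Hence $|\beta|<1$ and $\psi_*$ is analytic on the disc $|q|<1/\rho$, which contains $\mathbb D_\mu$. For $\psi=\psi_*$ we obtain $\Omega=2\beta/(1+\beta^2)$. This avoids both rays, since $\beta+1/\beta\in[-2,2]$ forces $|\beta|=1$.

Finally, let $\psi$ be $1-q$ times a Taylor polynomial of $\psi_*/(1-q)$. Then $\psi$ is real, $\psi(0)=1$ and $\psi(1)=0$. By uniform convergence on the compact disc $\mathbb D_\mu$, the function $\Omega$ still avoids the closed rays when the degree is large enough. ∎

## VI. Conclusion

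For matched Lipschitz mismatch on identical axes, we have shown that

- the convergence hypothesis of [1] can be replaced, after tuning, by the condition $L<L_*$;
- the rate (1) cannot be improved in the worst case by any causal controller when the number of axes is large relative to the horizon, or by any regular regulator once there are two axes;
- for one minimum-phase axis, the local mismatch margin of regular regulators is larger by exactly $2^{\gcd(N,d)/N}$.

Our lower bounds do not cover non-regular controllers on horizons that are long relative to $m$. We have also not determined the optimal one-axis rate when some zero has modulus greater than $\mu_1$. Noise, unmatched mismatch and unmodelled states are outside our setting.

## Appendix

*Proof of Prop. 1.* Let $(\mathcal A,\mathcal B,\mathcal C,\mathcal D)$ be the stacked realization of the linearized loop from $w$ to $e$. Then $\mathcal A$ is the monodromy matrix for $\varphi=0$, and

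$$M(q)=\mathcal D+q\,\mathcal C(I-q\mathcal A)^{-1}\mathcal B.$$

The matrix $Y$ has a realization with the same $\mathcal A$. Since $\mathcal A$ has spectral radius less than $\mu^N$, both are analytic on $\mathbb D_\mu$.

1. The input $u_t$ does not depend on $w_t$, and $w_t$ enters the last row of $\tilde x_{t+1}$ with coefficient one. This gives the form of $Y(0)$. Differentiating (14) at $w=0$ shows that every periodic input has a periodic linearized response with $\tilde x=0$. If $\mu<1$, the periodic response is unique, so $Y(1)=0$.

2. Let $D(q)$ be the stacked one-step delay. It has ones on the subdiagonal and $q$ in the upper right corner. By (3), $M=(\mathcal P\otimes I_m)Y$ with $\mathcal P=hD^d\prod_i(I-\zeta_iD)$. The determinant follows from $\det D=\pm q$ and $\det(I-\zeta D)=1-\zeta^Nq$.

3. The matrix $\mathcal D$ is strictly block lower triangular, so $F(\Delta,0)=\det(I-\Delta\mathcal D)=1$. All test plants share the orbit $(x^*,\chi^0)$. Their linearizations are therefore obtained by setting $w_t=\Delta_{t\bmod N}e_t$, with monodromy matrix $\mathcal A_\Delta=\mathcal A+\mathcal B(I-\Delta\mathcal D)^{-1}\Delta\mathcal C$. Taking the two Schur complements of

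$$\begin{bmatrix}I-q\mathcal A&-q\mathcal B\\-\Delta\mathcal C&I-\Delta\mathcal D\end{bmatrix}$$

gives $\det(I-q\mathcal A_\Delta)=\det(I-q\mathcal A)\,F(\Delta,q)$. The first factor on the right has no zero in $\mathbb D_\mu$, which proves the equivalence. ∎
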